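\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{property}{\bf Property}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Compressed Coding, Fixed Compression Ratios\\ and Gaussian Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Liang, Ma and Ping showed that a coded sequence multiplied by a compression matrix approaches Gaussian capacity as the compression ratio $\delta$ and the code rate tend to zero. They assume that state evolution is valid in the presence of a decoder and that a matched code is available. We remove both assumptions and the limit, by designing the matrix together with the code and replacing approximate message passing with multistage decoding. At every fixed $\delta<1$, a fixed finite constellation attains Gaussian capacity exactly. At $\delta\ge1$, no finite constellation does. For binary symbols it suffices that $1/\delta$ exceed the capacity by an absolute constant, which is optimal up to that constant. Block length and complexity are polynomial in the inverse gap to capacity.

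Corresponding conditions give the Gaussian-input mutual information of any memoryless channel, including channels with clipping or quantization. We also explain the need for joint design. If a binary code is independent of a matrix with random column signs, then the smallest possible gap to Gaussian capacity is of order $\delta^3$.
\end{abstract}

\begin{IEEEkeywords}
Compressed coding, Gaussian capacity, finite constellations, shaping, polar codes, clipping.
\end{IEEEkeywords}

\section{Introduction}

A compressed-coding transmitter sends
\begin{equation}\label{eq:model}
\bm x=\bm A\bm c,
\end{equation}
where $\bm c\in\cS^N$ is a forward error control (FEC) codeword over a finite constellation $\cS\subset\R$, and $\bm A$ is a real $M\times N$ matrix. Its compression ratio is $\delta=M/N$. We ask for which $\delta$ such a transmitter can reach the capacity $C_{\rm G}$ of the additive white Gaussian noise (AWGN) channel.

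Liang, Liang, Ma and Ping \cite{LLMP} took $\bm A$ with independent and identically distributed (i.i.d.) Gaussian entries and decoded by approximate message passing (AMP). Their main result \cite[Theorems 1, 2 and 5]{LLMP} is that the rate tends to $C_{\rm G}$ as $\delta$ and the FEC code rate tend to zero. For non-linear channels the limit is the Gaussian-input mutual information. Their bound on the gap is $O(\delta)$. The result assumes that state evolution (SE) holds with an FEC decoder, and that the transfer curve of the code satisfies a matching condition. Related work \cite{AMPcap,OAMPcap,RM} treats fixed $\delta$ and wider classes of matrices. Its target is the constrained capacity with i.i.d.\ symbols from $\cS$, rather than $C_{\rm G}$.

Several other capacity-achieving schemes have the form \eqref{eq:model}. Sparse regression codes \cite{JB,BDM,RHV} use a growing section size, superposition of binary codes \cite{DRU} a growing number of layers, and binary faster-than-Nyquist signaling \cite{YC} a growing symbol rate. In each case $\delta\to0$.

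The most economical earlier method that we know is probabilistic shaping. A scalar constellation needs $\Theta(\log(1/\epsilon))$ points for a gap $\epsilon$ \cite{WV}. Lattice Gaussian shaping \cite{LB} obtains this order with equally spaced points, and polar lattices \cite{PL} implement it efficiently. Binary expansion of the points turns this into \eqref{eq:model} with $1/\delta=O(\log\log(1/\epsilon))$. To our knowledge, no earlier scheme closes the gap with both $\cS$ and $\delta$ fixed.

We prove the following results. None of them uses an SE or matching assumption.
\begin{itemize}
\item For every $\delta<1$, a fixed pulse amplitude modulation (PAM) constellation attains $C_{\rm G}$. Block length and complexity are polynomial in the inverse gap (Theorem~\ref{th:cap}). For $\delta\ge1$, every finite constellation leaves a gap (Theorem~\ref{th:conv}).
\item Binary phase shift keying (BPSK), and any other constellation with at least two points, attains $C_{\rm G}$ whenever $1/\delta\ge C_{\rm G}+K_0$, where $K_0$ is an absolute constant (Theorem~\ref{th:cap}). For BPSK, $1/\delta\ge C_{\rm G}$ is necessary.
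\item For any memoryless channel, the same conditions with $I(y;x)$ in place of $C_{\rm G}$ give the Gaussian-input mutual information $I(y;x)$ (Theorem~\ref{th:gen}).
\item Suppose that a BPSK code is independent of $\bm A$ and that the columns of $\bm A$ have random signs, as in \cite{LLMP}. The smallest gap over all such ensembles and all decoders is $\Theta(\delta^3)$ (Theorem~\ref{th:ind}).
\end{itemize}
Thus an arbitrarily small amount of compression is enough for Gaussian capacity, provided that the matrix and the code are designed together. Our matrix is not i.i.d.\ Gaussian and our receiver is not AMP. The last item shows that, for BPSK, a departure from the setting of \cite{LLMP} is unavoidable at fixed $\delta$.

\section{Compressed-Coding Scheme}

\subsection{Compressed-Coding}

An encoder maps $J$ uniform bits to $\bm c\in\cS^N$, and the receiver observes
\begin{equation}\label{eq:awgn}
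\bm y=\bm A\bm c+\bm n,\qquad \bm n\sim\cN(\bm 0,\sigma^2\bm I).
\end{equation}
We require $\|\bm A\bm c\|^2\le M$ for every codeword. The code may be non-linear, and it need not use the points of $\cS$ equally often. As in \cite{LLMP}, put $R_{\rm C}=J/N$, $R_{\rm AC}=J/M$ and $C_{\rm G}=\frac12\log_2(1+1/\sigma^2)$. Information is in bits unless stated otherwise.

Let $R^*(\cS,\delta)$ be the supremum of the limiting values of $R_{\rm AC}$ over all sequences of matrices and codes with $M\to\infty$, $M/N\to\delta$ and vanishing block error probability. Clearly
\begin{equation}\label{eq:trivial}
R^*(\cS,\delta)\le\min\{C_{\rm G},\ \delta^{-1}\log_2|\cS|\}.
\end{equation}
Since zero columns can be appended, a construction only needs $N\le M/\delta$. For even $q$ we write $\cP_q=\{\pm1,\pm3,\dots,\pm(q-1)\}$, with the scale absorbed in $\bm A$. We write $G_s$ for the density of $\cN(\bm0,s\bm I)$.

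\subsection{Compression Matrix}

Our matrix is block diagonal. Its basic block has $m$ rows and is of the form
\begin{equation}\label{eq:B}
\bm B=\big[\ \tfrac{\Delta}{2}\bm I_m,\ \ \bm U,\ \ \Delta\bm F\ \big].
\end{equation}
The first part carries PAM symbols and produces a grid of spacing $\Delta$. A fixed grid fails to imitate a Gaussian vector because it is bounded and because it is periodic. The matrices $\bm U$ and $\bm F$, which carry BPSK symbols and have few columns, remove these two defects in turn.

\begin{lemma}\label{le:U}
For $\eta\in(0,1]$ and $m\ge1$ there is $\bm U\in\R^{m\times\lceil\eta m\rceil}$ such that
\[
\min_{\bm c\in\{\pm1\}^{\lceil\eta m\rceil}}\|\bm g-\bm U\bm c\|_\infty\le K_1\triangleq10^4/\eta^2
\qquad\text{whenever }\|\bm g\|\le5\sqrt m .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:U}.
\end{IEEEproof}

\begin{lemma}\label{le:F}
For $\eta\in(0,1]$ there are $\alpha>0$ and $K_2<\infty$ with the following property. For every $m$ there is a matrix $\bm F$ with $m$ rows, each of $\ell_1$ norm at most $K_2$, and at most $\eta m$ columns, such that a uniform sign vector $\bm c'$ satisfies
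\begin{equation}\label{eq:zero}
\E\,e^{2\pi\mathrm i\ip{\bm k}{\bm F\bm c'}}=0
\qquad\text{for all }\bm k\in\Z^m\text{ with }0<\sum_i\sqrt{|k_i|}<\alpha m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:F}.
\end{IEEEproof}

Lemma~\ref{le:U} combines a representation of Kashin's type \cite{Kashin,LV} with Spencer's discrepancy theorem \cite{Spencer}. Lemma~\ref{le:F} borrows the dyadic levels of Construction~D \cite{FTC} and the unique-neighbor argument for expander codes \cite{SS}. The number of levels grows with $m$, but their sizes and amplitudes decrease geometrically. This keeps both the compression ratio and the PAM alphabet fixed.

\subsection{Gaussian Property}

The next theorem says that the signal set of $\bm B$ supports a distribution which, after noise is added, is exponentially close to Gaussian. The alphabet size does not depend on $m$.

\begin{theorem}\label{th:gauss}
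For $\eta\in(0,1]$ there is $K(\eta)\ge2$ such that the following holds for all $\tau\in(0,1]$, all even $q\ge K(\eta)/\tau$ and all $m\ge3$. There are a matrix $\bm B\in\R^{m\times n}$ with $n\le(1+2\eta)m+1$ and a non-negative measure $\mu$ on
\[
\cX=\{\bm B\bm c:\ \bm c\in\cP_q^m\times\{\pm1\}^{n-m},\ \|\bm B\bm c\|\le4\sqrt m\}
\]
such that $\mu(\cX)\ge1-3e^{-m}$ and
\begin{equation}\label{eq:dom}
\sum_{\bm x\in\cX}\mu(\bm x)\,G_s(\bm y-\bm x)\le G_{1+s}(\bm y)
\qquad\text{for all }\bm y\in\R^m,\ s\ge\tau^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:gauss}. The proof adapts the Poisson summation argument behind the flatness factor \cite{LB}.
\end{IEEEproof}

Given $I>0$, call $(\cS,\delta)$ \emph{admissible for $I$} if one of the following holds.
\begin{itemize}
\item[(a)] $\delta<1$ and $\cS=\cP_q$ with $q\ge K(\eta)2^I$, where $\eta=\min\{1,(1/\delta-1)/3\}$.
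\item[(b)] $|\cS|\ge2$ and $1/\delta\ge I+K_0$, where $K_0=\log_2K(1)+5$.
\end{itemize}

\begin{property}\label{pr:adm}
Let $(\cS,\delta)$ be admissible for $I$, and let $\tau=2^{-I}$. Theorem~\ref{th:gauss} can be applied with fixed $\eta$ and $q$ so that, for all large $m$, we have $\cX\subset\bm B'\cS^{n'}$ for some matrix $\bm B'$ with $n'\le m/\delta$ columns.
\end{property}
\begin{IEEEproof}
In case (a), take $\bm B'=\bm B$ and $m\ge1/\eta$. In case (b), take $\eta=1$ and the least $q=2^p\ge K(1)2^I$. Each point of $\cP_q$ equals $\sum_{i=0}^{p-1}2^ic_i$ for some signs $c_i$, so $pm+2m+1$ BPSK columns suffice. Any two points of $\cS$ are an affine image of $\{\pm1\}$. The resulting offset is cancelled by one more column carrying a fixed non-zero symbol. Thus $n'\le(p+4)m\le(I+K_0)m$.
\end{IEEEproof}

\subsection{Achievable Rate}

We next turn $\mu$ into a modulator driven by uniform bits, using Gallager's many-to-one mapping \cite{Gallager}.

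\begin{lemma}\label{le:MI}
Fix $\eta,\tau,q$ as in Theorem~\ref{th:gauss}. There is a map $\{0,1\}^\ell\to\cX$ with $\ell=O(m)$ such that the image $\bm x$ of a uniform label satisfies
\[
\E\|\bm x\|^2\le m+O(me^{-m/2}),\qquad
I(\bm x;\bm x+\sqrt s\,\bm z)\ge\frac m2\log_2\Big(1+\frac1s\Big)-O(me^{-m/2}).
\]
Here $\bm z\sim\cN(\bm0,\bm I)$ is independent of $\bm x$, and the bound is uniform for $s$ in bounded subsets of $[\tau^2,\infty)$.
\end{lemma}
\begin{IEEEproof}
Let $\ell=\lceil\log_2|\cX|\rceil+2m$, and round each mass of $\mu$ down to a multiple of $2^{-\ell}$. Since \eqref{eq:dom} implies $\mu(\cX)\le1$, the result is $(1-\theta)\nu_1$ for a probability measure $\nu_1$ and some $0\le\theta\le4e^{-m}$. Give the remaining mass $\theta$ to any point of $\cX$. The law obtained is the image of $\ell$ uniform bits.

Let $p_1=\nu_1*G_s$. By \eqref{eq:dom}, the function $G_{1+s}-(1-\theta)p_1$ lies between $0$ and $G_{1+s}$ and has integral $\theta$. By Cauchy--Schwarz, its integral against $\|\bm y\|^2$ is at most $\sqrt{3\theta}\,(1+s)m$. Hence
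\[
\int\|\bm y\|^2p_1(\bm y)\,d\bm y=(1+s)m+O(m\sqrt\theta).
\]
So $\nu_1$ has energy $m+O(m\sqrt\theta)$, and the added mass contributes at most $16m\theta$. The differential entropy of $p_1$ is at least
\[
\log_2(1-\theta)-\int p_1\log_2G_{1+s}\ \ge\ \frac m2\log_2\big(2\pi e(1+s)\big)-O(m\sqrt\theta).
\]
Subtracting the noise entropy gives the information bound for $\nu_1$. Mutual information is concave in the input law, so the added mass costs at most a factor $1-\theta$.
\end{IEEEproof}

\subsection{Approaching Capacity}

We use the following result of Mondelli, Hassani and Urbanke.

\begin{lemma}[{\cite[Section IV]{MHU}}]\label{le:polar}
There are absolute constants $\beta>0$ and $L_0$ such that the following holds. For every binary memoryless symmetric channel $W$ and every power of two $L\ge L_0$, some polar code of length $L$ and rate at least $I(W)-L^{-\beta}$ has block error probability at most $2^{-L^\beta}$ under successive cancellation decoding. Encoding and decoding take $O(L\log L)$ operations.
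\end{lemma}

Complexity below counts real operations for a given code, whose description is stored in advance.

\begin{theorem}\label{th:cap}
If $(\cS,\delta)$ is admissible for $C_{\rm G}$, then
\[
R^*(\cS,\delta)=C_{\rm G}.
\]
For fixed $\cS,\delta,\sigma$, a rate $R_{\rm AC}\ge C_{\rm G}-\epsilon$ and a block error probability at most $\epsilon$ are obtained with block length, encoding time and decoding time polynomial in $1/\epsilon$. At any fixed rate below $C_{\rm G}$, vanishing error probability is obtained in time $O(M\log M)$.
\end{theorem}
\begin{IEEEproof}
Let $\epsilon<1/2$. Take $\tau=2^{-C_{\rm G}}\le\sigma$ and $s=\sigma^2/(1-\epsilon)$. Choose $m=\Theta(\log(1/\epsilon))$ so that Property~\ref{pr:adm} applies and both error terms in Lemma~\ref{le:MI} are at most $\epsilon m/2$. Scale the modulator by $\sqrt{1-\epsilon}$. Its mean energy is then at most $(1-\epsilon/2)m$ and its peak energy at most $16m$. Over noise of variance $\sigma^2$, its label bits $b_1,\dots,b_\ell$ satisfy
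\begin{equation}\label{eq:chain}
\sum_{i=1}^\ell I(b_i;\bm y\mid b_1,\dots,b_{i-1})\ge m(C_{\rm G}-2\epsilon).
\end{equation}

Put $\bm A=\sqrt{1-\epsilon}\,\bm I_L\otimes\bm B'$, so that $M=mL$ and $N\le M/\delta$. We apply multilevel polar coding \cite{Seidl} with the symmetrizing dithers of \cite{Hou}. For each $i$, the $i$th label bits of the $L$ blocks are a polar codeword plus an independent uniform binary dither known to the receiver. The labels are then i.i.d.\ uniform for every message.

Consider the channel from a coded bit of level $i$ to its dither bit, the earlier label bits and the received block. It is memoryless and symmetric, and its capacity is the $i$th term of \eqref{eq:chain}. Use the code of Lemma~\ref{le:polar} on this channel, and decode the levels in order. Then
\[
R_{\rm AC}\ge C_{\rm G}-2\epsilon-(\ell/m)L^{-\beta}.
\]
A union bound over the first incorrect level gives error probability at most $\ell2^{-L^\beta}$.

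By Hoeffding's inequality, the total energy exceeds $M$ with probability at most $e^{-\epsilon^2L/512}$. In that event the encoder sends a point of least energy in every block, and we count an error. Now fix dithers whose error probability is no larger than the average.

All likelihoods for one block are found by summing over labels, in $O(m\ell2^\ell)$ operations. This is polynomial in $1/\epsilon$, because $\ell=O(m)$. Taking $L$ to be a large enough polynomial in $1/\epsilon$ and rescaling $\epsilon$ proves the polynomial bounds. Letting $L\to\infty$ with $\epsilon$ fixed proves the other claims.
\end{IEEEproof}

The range $\delta<1$ cannot be enlarged, even to its endpoint.

\begin{theorem}\label{th:conv}
If $\cS$ is finite and $\delta\ge1$, then $R^*(\cS,\delta)<C_{\rm G}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:conv}.
\end{IEEEproof}

\begin{remark}
By Theorems~\ref{th:cap} and \ref{th:conv}, some finite constellation attains $C_{\rm G}$ at ratio $\delta$ if and only if $\delta<1$. For BPSK, \eqref{eq:trivial} and Theorem~\ref{th:cap} place the infimum of the capacity-achieving values of $1/\delta$ in $[C_{\rm G},\,C_{\rm G}+K_0]$. The FEC rate can be taken to approach $C_{\rm G}/(C_{\rm G}+K_0)$. This tends to one as $\sigma\to0$, whereas \cite{LLMP} requires $R_{\rm C}\to0$ at every $\sigma$.
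\end{remark}

\section{Compressed-Coding with Clipping}

We now replace \eqref{eq:awgn} by an arbitrary memoryless channel $p(y|x)$ with real input. This covers the models $\bm y=f(\bm A\bm c)+\bm n$ and $\bm y=f(\bm A\bm c+\bm n)$ used in \cite{LLMP} for clipping and quantization, for any measurable $f$. Let $I(y;x)$ be the mutual information when $x\sim\cN(0,1)$.

\subsection{Cap Property}

Inequality \eqref{eq:dom} implies that $\mu$ gives a spherical cap essentially no more mass than the uniform distribution does. Put $r_*=(1+\tau^2)^{-1/2}$.

\begin{lemma}\label{le:capprop}
Fix $\eta,\tau,q$ as in Theorem~\ref{th:gauss}, and let $m\to\infty$. There is a probability measure $\nu$ on a scalar multiple of $\cX$, supported where $(1-o(1))m\le\|\bm x\|^2\le m$, such that
\begin{equation}\label{eq:capbound}
\nu\{\bm x:\ip{\bm u}{\bm x}\ge r\|\bm x\|\}\le e^{o(m)}(1-r^2)^{m/2}
\end{equation}
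uniformly over unit vectors $\bm u$ and $r\in[0,r_*]$.
\end{lemma}
\begin{IEEEproof}
Draw $\bm x$ from the normalized $\mu$ and, independently, $\bm z$ from $G_1$. By \eqref{eq:dom} with $s=1$, we have $\|\bm x+\bm z\|^2/m\to2$ in probability. Since $\|\bm x\|\le4\sqrt m$, it follows that $\|\bm x\|^2/m\to1$ in probability. So, for some $\zeta=o(1)$, the shell $|\,\|\bm x\|-\sqrt m\,|\le\zeta\sqrt m$ has $\mu$-mass at least $1/2$. Let $\nu\le2\mu$ be $\mu$ conditioned on this shell.

For $0<r\le r_*$, put $s=r^{-2}-1\ge\tau^2$ and $\bm y=\sqrt m\,\bm u/r$. Then $\|\bm y\|^2=(1+s)m$. A point of the shell that lies in the cap satisfies
\[
\|\bm y-\bm x\|^2\le ms+(\|\bm x\|-\sqrt m)^2\le m(s+\zeta^2).
\]
Substitution in \eqref{eq:dom} bounds the mass of the cap by
\[
2e^{\zeta^2m/(2\tau^2)}\Big(\frac s{1+s}\Big)^{m/2}=e^{o(m)}(1-r^2)^{m/2}.
\]
The case $r=0$ is trivial. Finally divide all points by $1+\zeta$, which leaves their directions unchanged.
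\end{IEEEproof}

\subsection{Achievable Rate}

\begin{theorem}\label{th:gen}
Let $0<I(y;x)<\infty$, and let $(\cS,\delta)$ be admissible for $I(y;x)$. Then every rate $R_{\rm AC}<I(y;x)$ is achievable by compressed-coding over $\cS$ at ratio $\delta$, with $\|\bm A\bm c\|^2\le M$. For a fixed channel and rate, the error probability is $e^{-\Omega(M)}$, and encoding and decoding take $O(M)$ operations.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:gen}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:gen} gives the rate of \cite[Theorem 5]{LLMP} at a fixed compression ratio. The conditions on $\cS$ and $\delta$ involve the channel only through the number $I(y;x)$. They do not otherwise depend on the clipping threshold or on the quantizer.
\end{remark}

\section{Random Compression Matrices}

We return to the AWGN channel and to codes that are chosen without reference to the matrix. Call a random matrix $\bm A$ \emph{sign-symmetric} if negating any one column preserves its law. The i.i.d.\ and spatially coupled Gaussian matrices of \cite{LLMP} are examples. So is any matrix preceded by a random sign scrambler. For such a matrix, every BPSK word has mean transmit energy $\E\|\bm A\|_F^2$.

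Define $R_{\rm ind}(\delta)$ in the same way as $R^*(\{\pm1\},\delta)$, with the following changes. The matrix is sign-symmetric and known to the receiver, and the power constraint is $\E\|\bm A\|_F^2\le M$. The encoder does not depend on the realization of $\bm A$, and the error probability is averaged over $\bm A$.

\begin{theorem}\label{th:ind}
For every $\sigma>0$ there are $0<k_\sigma\le K_\sigma<\infty$ such that
\[
k_\sigma\delta^3\le C_{\rm G}-R_{\rm ind}(\delta)\le K_\sigma\delta^3,\qquad0<\delta\le1 .
\]
The upper bound is attained in polynomial time, by successive cancellation with a single polar code.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:ind}.
\end{IEEEproof}

\begin{remark}
The upper bound improves the order $O(\delta)$ of \cite[Appendix A]{LLMP}, using orthogonal blocks and the familiar layering with geometric powers (compare \cite{DRU,JB}). The lower bound shows that, within this class, no power allocation, spatial coupling or decoder can close the gap at fixed $\delta$.
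\end{remark}

\section{Conclusions}

We proved that compressed-coding attains Gaussian capacity with a fixed constellation, a fixed compression ratio and an FEC rate bounded away from zero. The ratios at which this is possible are exactly $\delta<1$. For BPSK we determined the required value of $1/\delta$ up to an additive constant. The construction extends to every memoryless channel. For BPSK codes independent of a sign-symmetric matrix, the optimal gap is $\Theta(\delta^3)$.

Our constants are large and the matrices are obtained by a probabilistic argument, so we make no claim about practical block lengths. We have bypassed the SE assumption of \cite{LLMP} and have not proved it. We do not know whether an i.i.d.\ Gaussian matrix can attain $C_{\rm G}$ at fixed $\delta$ with a code adapted to its realization.

\appendices

\section{Proof of Theorem \ref{th:gauss}}

\subsection{Proof of Lemma \ref{le:U}}\label{ap:U}

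Put $w=\lceil\eta m\rceil\le m$ and $\epsilon=\eta^2/144$. Let $\bm H$ be an $m\times w$ matrix of independent uniform entries $\pm m^{-1/2}$. We first show that some realization satisfies
\begin{equation}\label{eq:kashin}
\|\bm\xi\|_1+\|\bm H^T\bm\xi\|_1\ge\epsilon\sqrt m\,\|\bm\xi\|\qquad\text{for all }\bm\xi\in\R^m .
\end{equation}
It is enough to consider $\Xi=\{\bm\xi:\|\bm\xi\|=1,\ \|\bm\xi\|_1\le\epsilon\sqrt m\}$, which we may assume non-empty. On $\Xi$, Khintchine's inequality gives $\E\|\bm H^T\bm\xi\|_1\ge w/\sqrt{2m}$. Let $\bm z$ be the sum of the columns of $\bm H$. Symmetrization and the contraction principle \cite{LT} give
\[
\E\sup_{\Xi}\big(\E\|\bm H^T\bm\xi\|_1-\|\bm H^T\bm\xi\|_1\big)\le2\,\E\sup_\Xi\ip{\bm z}{\bm\xi}.
\]
Split the coordinates of $\bm z$ according to whether $|z_i|\le\epsilon^{-1/2}$. Since $\E z_i^4\le3$,
\[
\E\sup_\Xi\ip{\bm z}{\bm\xi}\le\sqrt{\epsilon m}+\Big(\epsilon\sum_i\E z_i^4\Big)^{1/2}\le3\sqrt{\epsilon m}=\frac{\eta\sqrt m}4 .
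\]
Hence $\E\inf_\Xi\|\bm H^T\bm\xi\|_1\ge(2^{-1/2}-2^{-1})\eta\sqrt m\ge\epsilon\sqrt m$. Fix $\bm H$ satisfying \eqref{eq:kashin}.

The left side of \eqref{eq:kashin} is the support function of $[-1,1]^m+\bm H[-1,1]^w$. This convex set therefore contains the ball of radius $\epsilon\sqrt m$. So every $\bm g$ with $\|\bm g\|\le5\sqrt m$ equals $(5/\epsilon)(\bm t_0+\bm H\bm t)$ with $\|\bm t_0\|_\infty,\|\bm t\|_\infty\le1$.

By Spencer's theorem \cite{Spencer}, a matrix with $m$ rows, at most $m$ columns and entries in $[-1,1]$ has discrepancy at most $6\sqrt m$. By \cite{LSV}, a vector in $[-1,1]^w$ can be rounded to a sign vector while changing its image, in $\ell_\infty$ norm, by at most twice the largest discrepancy of a column submatrix. Applied to $\sqrt m\bm H$, these results give $\bm c\in\{\pm1\}^w$ with $\|\bm H(\bm t-\bm c)\|_\infty\le12$. With $\bm U=(5/\epsilon)\bm H$ we obtain $\|\bm g-\bm U\bm c\|_\infty\le65/\epsilon\le K_1$.

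\subsection{Proof of Lemma \ref{le:F}}\label{ap:F}

For an integer $1\le s\le m$, put $d=2\lceil\log_2(2m/s)\rceil$. We claim that there is a $0/1$ matrix of size $m\times64sd$, with $d$ ones per row, such that every non-empty set of at most $s$ rows has a column containing exactly one $1$.

Divide the columns into $d$ groups of size $64s$. In each row, place one $1$ uniformly in each group, independently. Fix $t\le s$ rows and reveal their $dt$ ones in turn. Each falls in an already occupied column with conditional probability at most $t/(64s)$. If the set fails, at least $dt/2$ of them do so. The probability of failure is therefore at most
\[
2^{dt}\Big(\frac t{64s}\Big)^{dt/2}=\Big(\frac t{16s}\Big)^{dt/2}\le\Big(\frac t{16m}\Big)^t,
\]
where we used $16^{d/2}\ge16m/s$. Since $\binom mt\le(em/t)^t$ and $\sum_{t\ge1}(e/16)^t<1$, the claim follows.

Let $\alpha\in(0,1)$. For each integer $b\ge0$ with $s_b=\lfloor\alpha m2^{-b/2}\rfloor\ge1$, let $\bm E_b$ be such a matrix for $s=s_b$. Its row weight satisfies $d_b\le b+2\log_2(8/\alpha)$. Form $\bm F$ by placing the matrices $2^{-b-2}\bm E_b$ side by side. The number of columns is at most
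\[
64\alpha m\sum_{b\ge0}2^{-b/2}\big(b+2\log_2(8/\alpha)\big),
\]
which is at most $\eta m$ for a small enough $\alpha=\alpha(\eta)$. Each row has $\ell_1$ norm $\sum_b2^{-b-2}d_b\le K_2\triangleq1+\log_2(8/\alpha)$.

The expectation in \eqref{eq:zero} equals
\begin{equation}\label{eq:cos}
\prod_b\prod_j\cos\Big(\frac\pi2\,2^{-b}(\bm E_b^T\bm k)_j\Big).
\end{equation}
Let $0<\sum_i\sqrt{|k_i|}<\alpha m$. Write $\bm k=2^b\bm k'$, where $\bm k'\in\Z^m$ has a non-empty set $T$ of odd coordinates. Then $|T|2^{b/2}<\alpha m$, so $1\le|T|\le s_b$ and level $b$ is present. Some column $j$ of $\bm E_b$ has exactly one $1$ in the rows $T$. Thus $(\bm E_b^T\bm k')_j$ is odd, and the corresponding factor of \eqref{eq:cos} is zero.

\subsection{Construction of the Measure}\label{ap:gauss}

We cut the Gaussian density into smooth pieces supported on small cubes. Each piece is sampled on a grid that has been moved near it by $\bm U$.

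Put $a=\tau/2$ and $\Delta=a/\kappa^2$, where $\kappa=\kappa(\eta)\ge1$ is chosen below. Define $\bm B$ by \eqref{eq:B}. For $\bm g\in\R^m$, let $\bm c(\bm g)$ be the lexicographically first sign vector minimizing $\|\bm g-\bm U\bm c\|_\infty$. Define
\begin{equation}\label{eq:Lam}
\Lambda_{\bm g}f=\Delta^m\,\E_{\bm c'}\sum_{\bm z\in\Z^m}f\Big(\tfrac\Delta2(2\bm z+\bm1)+\bm U\bm c(\bm g)+\Delta\bm F\bm c'\Big).
\end{equation}
Write $\hat f(\bm\xi)=\int f(\bm x)e^{-\mathrm i\ip{\bm\xi}{\bm x}}d\bm x$ and $\mathcal K=\{\bm k\in\Z^m:\sum_i\sqrt{|k_i|}\ge\alpha m\}$. For smooth compactly supported $f$, Poisson summation and \eqref{eq:zero} give
\begin{equation}\label{eq:poisson}
\Big|\Lambda_{\bm g}f-\int f\Big|\le\sum_{\bm k\in\mathcal K}\big|\hat f(2\pi\bm k/\Delta)\big| .
\end{equation}

Let $\psi$ be the density of $\sum_{i\ge1}ai^{-2}\xi_i$, where the $\xi_i$ are i.i.d.\ uniform on $[-1,1]$. It is smooth and supported in $[-1,1]$. The derivative of the $i$th convolution factor has total variation $i^2/a$. Differentiating each of the first $j$ factors once gives $\|\psi^{(j)}\|_1\le(j!)^2a^{-j}$. Put $\Psi(\bm x)=\prod_i\psi(x_i)$, and define a non-negative discrete measure $\mu_0$ by
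\[
\int f\,d\mu_0=\int_{\R^m}\Lambda_{\bm g}\big[f\,G_1\,\Psi(\cdot-\bm g)\big]\,d\bm g,\qquad f\ge0 .
\]

Let $v=\tau^2/(1+\tau^2)\ge a^2$ and $\bm y'=\bm y/(1+\tau^2)$. Then $G_1(\bm x)G_{\tau^2}(\bm y-\bm x)=G_{1+\tau^2}(\bm y)G_v(\bm x-\bm y')$. Apply \eqref{eq:poisson} to $G_v(\cdot-\bm y')\Psi(\cdot-\bm g)$ and integrate over $\bm g$. The main terms integrate to one, and the error terms factor over the coordinates. We obtain
\begin{equation}\label{eq:ratio}
\left|\frac{(\mu_0*G_{\tau^2})(\bm y)}{G_{1+\tau^2}(\bm y)}-1\right|\le\sum_{\bm k\in\mathcal K}\prod_{i=1}^m\gamma(k_i),
\qquad
\gamma(k)=\int\left|\int\psi(x-g)\varphi(x)e^{-2\pi\mathrm ikx/\Delta}dx\right|dg,
\end{equation}
where $\varphi$ is the scalar $\cN(0,v)$ density. The shift $\bm y'$ has been removed by translating $x$ and $g$.

We have $\gamma(0)=1$. The $j$th monic Hermite polynomial has second moment $j!$, so $\|\varphi^{(j)}\|_1\le\sqrt{j!}\,a^{-j}$. For $k\ne0$, integrate by parts $r=\lfloor\kappa\sqrt{|k|}\rfloor$ times. For $j\le r$, both $\|\psi^{(j)}\|_1$ and $\|\varphi^{(j)}\|_1$ are at most $(r^2/a)^j$. Hence
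\[
\gamma(k)\le\Big(\frac\Delta{2\pi|k|}\Big)^r\sum_{j=0}^r\binom rj\|\psi^{(j)}\|_1\|\varphi^{(r-j)}\|_1
\le\Big(\frac{r^2}{\pi\kappa^2|k|}\Big)^r\le e^{-\kappa\sqrt{|k|}/2}.
\]
The sum in \eqref{eq:ratio} is therefore at most
\[
e^{-\kappa\alpha m/4}\Big(\sum_{k\in\Z}e^{-\kappa\sqrt{|k|}/4}\Big)^m\le e^{-m},
\]
once $\kappa$ is large enough in terms of $\alpha$ alone.

Put $\mu_1=\mu_0/(1+e^{-m})$. Then $\mu_1*G_{\tau^2}\le G_{1+\tau^2}$, and $\mu_1$ has mass at least $1-2e^{-m}$. By Jensen's inequality,
\[
\int e^{\|\bm x\|^2/8}d\mu_1\le\int e^{\|\bm y\|^2/8}G_{1+\tau^2}(\bm y)\,d\bm y\le2^{m/2}.
\]
So its mass outside the ball of radius $4\sqrt m$ is at most $2^{m/2}e^{-2m}\le e^{-m}$. Let $\mu$ be the restriction of $\mu_1$ to this ball. It has mass at least $1-3e^{-m}$ and satisfies \eqref{eq:dom} for $s=\tau^2$. Convolution with $G_{s-\tau^2}$ gives all larger $s$.

It remains to check that $\mu$ is supported on $\cX$. An atom $\bm x$ of $\mu$ is one of the points in \eqref{eq:Lam} for some $\bm g$ with $\|\bm x-\bm g\|_\infty\le1$. Then $\|\bm g\|\le5\sqrt m$, and Lemmas~\ref{le:U} and \ref{le:F} give
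\[
\|2\bm z+\bm1\|_\infty\le\frac{2(1+K_1)}\Delta+2K_2=\frac{4\kappa^2(1+K_1)}\tau+2K_2 .
\]
With $K(\eta)=4\kappa^2(1+K_1)+2K_2+1$, the right side is at most $q-1$. Thus $2\bm z+\bm1\in\cP_q^m$, as required.

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}

We use nats, and write $C=C_{\rm G}\ln2$ and $G=\cN(\bm0,(1+\sigma^2)\bm I)$. We need Talagrand's inequality \cite{Tal} for the quadratic Wasserstein distance:
\begin{equation}\label{eq:tal}
W_2^2\big(P,\cN(\bm0,s\bm I)\big)\le2s\,D\big(P\,\|\,\cN(\bm0,s\bm I)\big).
\end{equation}

Suppose that $R^*(\cS,\delta)=C_{\rm G}$. Fano's inequality and a diagonal choice give a sequence with $I(\bm c;\bm y)\ge MC-o(M)$. After appending zero columns we may assume $M\le N=M+o(M)$. Put $D_0=D(P_{\bm y}\|G)$. The power constraint gives
\[
I(\bm c;\bm y)+D_0=\E\,D\big(\cN(\bm x,\sigma^2\bm I)\,\|\,G\big)\le MC,
\]
so $D_0=o(M)$. We will deduce $H(\bm c)=o(M)$, which is a contradiction.

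We first deal with the small singular values of $\bm A=\sum_{i=1}^Ma_i\bm u_i\bm v_i^T$. The divergences of the variables $\ip{\bm u_i}{\bm y}$ from $\cN(0,1+\sigma^2)$ sum to at most $D_0$. Each is at least a positive constant if $\E\ip{\bm u_i}{\bm x}^2<1/2$. So all but $o(M)$ indices satisfy $a_i^2\E\ip{\bm v_i}{\bm c}^2\ge1/2$. Over these indices, $\sum a_i^{-2}\le2\E\|\bm c\|^2=O(M)$. With $k(\theta)=N-\#\{i:a_i\ge\theta\}$, it follows that, uniformly in $j_0$,
\[
\sum_{j=1}^{j_0}4^j\big(k(2^{-j})+D_0\big)\le O(M)+4^{j_0}o(M).
\]
Let $j_0\to\infty$ so slowly that the right side is $O(M)$. The smallest term gives $\theta=\theta_M\le1$ with $k(\theta)+D_0=o(\theta^2M)$.

Put $\bm L=\sum_{a_i\ge\theta}a_i^{-1}\bm v_i\bm u_i^T$, so that $\|\bm L\|\le1/\theta$. The vector $(\bm I-\bm L\bm A)\bm c$ lies in a ball of radius $O(\sqrt M)$ in a subspace of dimension $k(\theta)$. Round it to a point $\tilde{\bm c}$ of a $\zeta\sqrt M$-net of size $(O(1)/\zeta)^{k(\theta)}$. If $\zeta\to0$ slowly enough, then $H(\tilde{\bm c})=o(\theta^2M)$.

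The mean of $D(P_{\bm y|\tilde{\bm c}}\|G)$ is at most $D_0+H(\tilde{\bm c})$. Applying \eqref{eq:tal} conditionally on $\tilde{\bm c}$ gives a vector $\bm g\sim G$, independent of $\tilde{\bm c}$, with $\E\|\bm y-\bm g\|^2=o(\theta^2M)$. Hence
\begin{equation}\label{eq:e}
\bm e\triangleq\tilde{\bm c}+\bm L\bm g-\bm c-\bm L\bm n=\big(\tilde{\bm c}-(\bm I-\bm L\bm A)\bm c\big)+\bm L(\bm g-\bm y)
\end{equation}
satisfies $\E\|\bm e\|^2=o(M)$.

We now use the boundedness of $\cS$. Let $t_j$ be the norm of row $j$ of $\bm L$. Fix $t>0$ and consider a row with $t_j\ge t$. The variable $Z=(\bm L\bm g)_j/(t_j\sqrt{1+\sigma^2})$ is standard normal. Put
\[
\xi=\mathrm{sign}(Z)1\{|Z|>T\},\qquad p=\Pr(|Z|>T),\qquad \lambda=\E[\xi Z]\ge Tp .
\]
By independence, $\E[\xi\tilde c_j]=0$. Also $\E[\xi c_j]\le p\max_{s\in\cS}|s|$. Finally $\E[\xi(\bm L\bm n)_j]\le\sigma t_j\lambda$, because the integral of the modulus of a normal variable over an event of probability $p$ is largest on its tails. Thus
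\[
\E[\xi e_j]\ge p\Big((\sqrt{1+\sigma^2}-\sigma)\,T\,t_j-\max_{s\in\cS}|s|\Big)\ge p\,t_j
\]
for a large enough $T=T(t,\sigma,\cS)$. Cauchy--Schwarz gives $\E e_j^2\ge pt_j^2$.

Summing over the rows gives $\|\bm L\|_F^2\le t^2N+o(M)$. Since $t$ is arbitrary, $\|\bm L\|_F^2=o(M)$, and \eqref{eq:e} yields $\E\|\bm c-\tilde{\bm c}\|^2=o(M)$. Rounding $\tilde{\bm c}$ to $\cS^N$ therefore recovers $\bm c$ with $o(M)$ symbol errors on average. By Fano's inequality applied to each symbol, $H(\bm c|\tilde{\bm c})=o(M)$. Hence $H(\bm c)=o(M)$, which finishes the proof.

\section{Proof of Theorem \ref{th:gen}}\label{ap:gen}

Write $I=I(y;x)$, fix $0<R<I$, and take $\tau=2^{-I}$ as in Property~\ref{pr:adm}.

\subsection{A Decoding Metric}

Let $x'\sim\cN(0,1)$ be independent of $(x,y)$. By the Donsker--Varadhan formula, some bounded measurable $f$ satisfies $\E f(x,y)-\ln\E e^{f(x',y)}>R\ln2$. Finite sums of products $a(x)b(y)$, with $a$ bounded Lipschitz and $b$ bounded measurable, are dense in $L^1(P_{xy}+P_x\times P_y)$. By approximation and truncation, we may take $f$ bounded and Lipschitz in $x$, uniformly in $y$.

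Put $\iota(x,y)=f(x,y)-\ln\E_{x'}e^{f(x',y)}$. Then $\E_{x'}e^{\iota(x',y)}=1$ for every $y$. By Jensen's inequality we can fix $\theta$ with $R\ln2<\theta<\E\,\iota(x,y)$.

\subsection{The Inner Code}

Draw $2^{\lceil mR\rceil+1}$ independent words from the measure $\nu$ of Lemma~\ref{le:capprop}. Multiply all of them by one independent Haar orthogonal matrix $\bm Q$. The decoder chooses a rotated word $\bm v$ maximizing $S(\bm v)=\sum_i\iota(v_i,y_i)$.

Let $\bm Q\bm x$ be the transmitted word. Given $\bm x$, it is uniform on a sphere of radius $(1-o(1))\sqrt m$. Any two of its coordinates therefore converge in total variation to independent standard normals. Since $\iota$ is bounded, $S(\bm Q\bm x)/m$ has mean tending to $\E\,\iota(x,y)$ and variance tending to zero. So $S(\bm Q\bm x)>m\theta$ with probability $1-o(1)$.

Condition on $\bm x$, $\bm Q\bm x$ and $\bm y$. Let $\bm x'$ be another word, and let $r$ be the cosine of its angle with $\bm x$. By \eqref{eq:capbound},
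\begin{equation}\label{eq:near}
\Pr(|r|>r_*)\le e^{o(m)}\tau^m .
\end{equation}
Let $\Phi(r,\varrho)$ be the uniform average of $e^{S(\bm v)}$ over the vectors $\bm v$ of norm $\varrho$ whose cosine with $\bm Q\bm x$ is $r$. Given also $\bm x'$, Haar invariance shows that the mean of $e^{S(\bm Q\bm x')}$ is $\Phi(r,\|\bm x'\|)$. For an independent $\bm g\sim G_1$, with cosine $r_g$ to $\bm Q\bm x$, we have
\begin{equation}\label{eq:one}
\E\,\Phi(r_g,\|\bm g\|)=\E\,e^{S(\bm g)}=1 .
\end{equation}

Divide $[-r_*,r_*]$ into $2m$ equal intervals, and consider one with midpoint $r_0$. The function $S$ is $O(\sqrt m)$-Lipschitz. So $\Phi$ changes by a factor at most $e^{o(m)}$ as $r$ ranges over this interval and $\varrho$ over $(1\pm o(1))\sqrt m$. By \eqref{eq:capbound}, the cosine of $\bm x'$ lies in the interval with probability at most $e^{o(m)}(1-r_0^2)^{m/2}$. On the other hand, $r_g$ is independent of $\|\bm g\|$ and has density $\Theta(\sqrt m)(1-r^2)^{(m-3)/2}$. So, with probability at least $e^{-o(m)}(1-r_0^2)^{m/2}$, it lies in the interval and $|\,\|\bm g\|-\sqrt m\,|\le1$. All these estimates are uniform. Summing over the intervals and using \eqref{eq:one} gives
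\[
\E\big[e^{S(\bm Q\bm x')}1\{|r|\le r_*\}\big]\le e^{o(m)} .
\]

By Markov's inequality, \eqref{eq:near} and a union bound, the average error probability is at most
\[
o(1)+2^{mR+2}e^{o(m)}\big(2^{-mI}+e^{-m\theta}\big)=o(1).
\]
Fix a rotation and a codebook that are at least as good as the average, and discard the worse half of the words. This leaves a code of rate at least $R$ with maximal error probability $o(1)$. The rotation and the scaling are absorbed in the matrix $\bm B'$ of Property~\ref{pr:adm}.

\subsection{Concatenation}

For each $\epsilon>0$ there are $\gamma>0$ and a family of binary codes of rate at least $1-\epsilon$ that can be encoded, and decoded from any fraction $\gamma$ of errors, in linear time \cite{GI}. Fix $m$ so that the inner error probability is at most $\gamma/2$. Send consecutive groups of $\lceil mR\rceil$ outer code bits with the inner code, so that $\bm A$ is block diagonal with $N\le M/\delta$.

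Given the message, the inner errors are independent. By Hoeffding's inequality, the outer decoder fails with probability $e^{-\Omega(M)}$. Each inner block needs a constant number of operations, counting an evaluation of $\iota$ as one. The limiting rate is at least $(1-\epsilon)R$, which can be made arbitrarily close to $I$.

\section{Proof of Theorem \ref{th:ind}}\label{ap:ind}

We use nats and write $C=C_{\rm G}\ln2$.

\subsection{A Lower Bound on the Gap}

Let $\bm D$ be an independent diagonal matrix of uniform signs, and put $\bm A'=\bm A\bm D$. Then $\bm y=\bm A'(\bm D\bm c)+\bm n$, and
\[
h(\bm y|\bm A)=h(\bm y|\bm A',\bm D)\le h(\bm y|\bm A').
\]
By sign symmetry, $\bm A'$ has the law of $\bm A$, and $\bm D\bm c$ is uniform and independent of $\bm A'$. By Fano's inequality, it thus suffices to bound $I(\bm c;\bm y|\bm A)$ for uniform $\bm c\in\{\pm1\}^N$.

Fix $\bm A$, with columns $\bm a_j$, and let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\bm A\bm A^T/\sigma^2$. Put $\bm\Sigma=\bm A\bm A^T+\sigma^2\bm I$, $\bm w=\bm\Sigma^{-1/2}\bm y$ and $\bm b_j=\bm\Sigma^{-1/2}\bm a_j$. Then $\bm w$ has identity covariance, $\sum_j\bm b_j\bm b_j^T\preceq\bm I$, and
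\begin{equation}\label{eq:ID}
I(\bm c;\bm y)=\frac12\sum_i\ln(1+\lambda_i)-D(P_{\bm w}\|G_1).
\end{equation}
We bound the divergence with a test function. Omitting zero columns, define
\[
f(t)=e^{-1/2}\,\frac{3-t^2}2-\cos t,\qquad
F(\bm w)=\sum_j\|\bm b_j\|^4f\Big(\frac{\ip{\bm b_j}{\bm w}}{\|\bm b_j\|}\Big),\qquad
V=\sum_{i,j}\ip{\bm b_i}{\bm b_j}^4 .
\]

For a unit vector $\bm u$, put $t_i=\ip{\bm u}{\bm b_i}$. Then $\ip{\bm u}{\bm w}$ is $\sum_it_ic_i$ plus an independent normal variable of variance $1-\sum_it_i^2$. For $|t|\le1$ we have $0<\cos t\le e^{-t^2/2-t^4/12}$. Since $\sum_it_i^4\le1$,
\[
\E f(\ip{\bm u}{\bm w})\ge e^{-1/2}\big(1-e^{-\sum_it_i^4/12}\big)\ge\frac1{21}\sum_it_i^4 .
\]
Hence $\E F(\bm w)\ge V/21$.

For $\bm g\sim G_1$ we have $\E F(\bm g)=0$. Standard normals $Z,Z'$ with correlation $r$ satisfy $\E f'(Z)f'(Z')=e^{-1}(\sinh r-r)$. As $r(\sinh r-r)\le(\sinh1-1)r^4$, it follows that $\E\|\nabla F(\bm g)\|^2\le V/15$. Also $|f''|\le2$ and $\|\bm b_j\|\le1$, so $\|\nabla^2F\|\le2$ everywhere.

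Let $W=W_2(P_{\bm w},G_1)$. Taylor's formula under an optimal coupling gives
\[
V/21\le W\sqrt{V/15}+W^2,
\]
which forces $W\ge\sqrt V/9$. Put $T=\sum_j\|\bm b_j\|^2=\sum_i\lambda_i/(1+\lambda_i)$. By \eqref{eq:tal} and convexity,
\begin{equation}\label{eq:DT}
D(P_{\bm w}\|G_1)\ge\frac V{162}\ge\frac1{162}\sum_j\|\bm b_j\|^8\ge\frac{T^4}{162N^3}.
\end{equation}

Now average over $\bm A$, noting that $\E\sum_i\lambda_i\le M/\sigma^2$. The mean of the first term of \eqref{eq:ID} is at most $MC$ by concavity. It is also at most $\sqrt{M\,\E T}/(2\sigma)$, by $\ln(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ and Cauchy--Schwarz. If $\E T\le\sigma^2C^2M$, the latter bound is at most $MC/2$. Otherwise we use \eqref{eq:DT} and $\E T^4\ge(\E T)^4$. The gap in nats is thus at least
\[
\min\{C/2,\ (\sigma C)^8\delta^3/162\}.
\]

\subsection{An Upper Bound on the Gap}

Let $L=\lfloor1/\delta\rfloor$, and define $\rho$ by $(1+\rho)^L=1+1/\sigma^2$. The powers $P_l=\rho\sigma^2(1+\rho)^{l-1}$, $1\le l\le L$, sum to one. Take
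\[
\bm A=\big[\sqrt{P_1}\,\bm Q_1,\ \dots,\ \sqrt{P_L}\,\bm Q_L\big]
\]
with independent $M\times M$ Haar orthogonal matrices $\bm Q_l$. This matrix is sign-symmetric, and $\|\bm A\|_F^2=M$. Each block carries a word of the polar code that Lemma~\ref{le:polar} gives for BPSK at signal-to-noise ratio $\rho$.

Decode in the order $l=L,\dots,1$, subtracting the decoded layers and multiplying by $\bm Q_l^T$. When the true words are subtracted, the noise in layer $l$ is independent of the codewords. It is a sum of independent terms: a $\cN(\bm0,\sigma^2\bm I)$ vector and, for each $j<l$, a uniform vector on the sphere of radius $\sqrt{P_jM}$. If these spherical terms were Gaussian with the same power, the signal-to-noise ratio would be exactly $\rho$.

To compare the two cases, let $\bm g\sim G_P$ and $\bm v=\sqrt{PM}\,\bm g/\|\bm g\|$. The event $\|\bm g-\bm v\|\le M^{-1/2}$ is independent of $\bm v$ and has probability $\Omega(M^{-1/2})$. On this event, $G_{\sigma^2}(\bm y-\bm v)\le O(1)\,G_{\sigma^2}(\bm y-\bm g)$ whenever $\|\bm y-\bm v\|\le3\sigma\sqrt M$. Since $\Pr(\|\bm n\|>3\sigma\sqrt M)\le e^{-M}$, every measurable set $E$ satisfies
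\[
\Pr(\bm v+\bm n\in E)\le O(\sqrt M)\Pr(\bm g+\bm n\in E)+e^{-M}.
\]
Apply this to one spherical term at a time, conditioning on the others. The total error probability is $O(M^{L/2})(2^{-M^\beta}+e^{-M})$, which tends to zero.

The BPSK mutual information is $\frac12\ln(1+\rho)-O(\rho^4)$ \cite{GWSV}. The limiting rate is therefore $C-O(L\rho^4)$. For fixed $\sigma$ we have $\rho=O(1/L)$, and $L\ge1/(2\delta)$. So the gap is $O(\delta^3)$.

\end{document}
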